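# MAP Estimation Is Bayes Optimal Only When It Returns the Posterior Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which distortion functions the utility of a maximum-a-posteriori (MAP) estimator can be designed to make the estimator Bayes optimal in the large-system limit. The source is i.i.d. and bounded, the noise is Gaussian, and the system matrix is rotationally invariant with a limiting spectrum that is not a single point. The utility may be nonconvex and nonseparable. We prove that a MAP estimator which attains the Bayes distortion coincides asymptotically with the posterior mean. Hence, if the Bayes rule of the distortion function is not the conditional mean, a positive gap remains for all utilities. In particular, no utility attains the optimal symbol error rate of a finite alphabet source, and jointly optimal detection is strictly worse than individually optimal detection at every load and noise level. The proof rests on a conservation law obeyed by every MAP estimator and uses no replica assumption.

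## I. Introduction

Let a source vector $x\in\mathbb X^n$ with i.i.d. entries be observed through
$$y=Ax+z, \tag{1}$$
where $A$ is a rotationally invariant $k\times n$ matrix and $z$ is white Gaussian noise. The MAP estimator with utility $u$ and parameter $\lambda>0$ is
$$\hat x\in\arg\min_{v\in\mathbb X^n}\Big[\frac1{2\lambda}\|y-Av\|^2+u(v)\Big]. \tag{2}$$
Bereyhi, Müller and Schulz-Baldes [1] use the replica method to predict its average distortion $\frac1n\sum_j\mathsf d(\hat x_j;x_j)$ for a general separable utility and a general distortion function $\mathsf d$.

Since both functions are free, one may try to match them. Given $\mathsf d$, is there a utility for which (2) is asymptotically the best of all estimators? When $A$ is orthogonal, the problem splits into scalar ones, and the true log-prior does this for the symbol error rate. We show that for every nondegenerate spectrum the answer is negative, unless the best estimator for $\mathsf d$ is also the best one for the squared error.

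### A. Jointly and Individually Optimal Detection

On a finite alphabet, (2) with the true prior and noise variance minimizes the probability of a vector error. The symbol error rate is minimized by maximizing each posterior marginal. These are the jointly and the individually optimal detectors [2], whose error rates Tanaka [3] computed under replica symmetry. That ansatz is unreliable for the first detector, and we know of no earlier proof that the two error rates remain apart in the limit.

Guo and Verdú [4] predicted that each posterior marginal is that of a scalar Gaussian channel. The associated formulas for the mutual information and the minimum mean square error (MMSE) were proved for Gaussian matrices in [5], [6]. For rotationally invariant matrices, Li, Fan, Sen and Wu [7] proved them, together with the TAP equations, at high temperature. Tan, Carmon and Baron [8] treat general distortions by applying a scalar Bayes rule to the output of the decoupled channel.

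### B. Design of the Utility Function

Gribonval [9] showed that the posterior mean in Gaussian denoising solves a regularized least-squares problem. Advani and Ganguli [10] argued that a convex utility attains the MMSE in large systems with log-concave sources. Celentano and Montanari [11] proved lower bounds for symmetric convex utilities and Gaussian matrices, and also discussed other losses. Tan, Yang and Rush [12] obtained lower bounds and an attainment criterion for convex utilities and rotationally invariant matrices. Liu [13] studied whether one regularizer can reproduce posterior mean denoisers at two noise levels.

The barriers in [11], [12] come from convexity. The barrier found here holds for all utilities.

### C. Contribution and Outline

Our main result is Proposition 3: a Bayes optimal MAP estimator is asymptotically the posterior mean. It holds at every noise level, including phase transitions, and however replica symmetry may be broken in (2).

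The main new tool is a conservation law, which expresses that the minimum in (2) has commuting derivatives in the noise and in the eigenvectors of $A^{\mathsf T}A$. The underlying principle is classical: a rule obtained by minimization satisfies an integrability condition, as in Rochet's theorem [14]. We also use the Nishimori identity, Stein's characterization of the Gaussian law, and integration by parts on the orthogonal group.

Section II formulates the problem and Section III describes the posterior. Section IV gives the main results, Section V applies them, and Section VI concludes. The longer proofs are in the appendices.

### D. Notations

We write $q\cdot q'$ for the inner product, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The standard basis vectors are $e_j$, the all-one vector is $\mathbf 1$, and $\Rightarrow$ denotes convergence in law.

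For a random quantity $W$, the notation $W=O(c_n)$ means that every moment of $|W|/c_n$ is bounded, and $W=o(c_n)$ means that every moment tends to zero. An $O(1)$ quantity that tends to zero in probability is $o(1)$.

## II. Problem Formulation

We make the following assumptions.

**(a)** The set $\mathbb X\subset[-B,B]$ is compact. The entries of $x$ are i.i.d. with a law $\mathrm p$ on $\mathbb X$ that is not a point mass.

**(b)** $J=A^{\mathsf T}A=UDU^{\mathsf T}$, where $U$ is Haar orthogonal and $D$ is diagonal and independent of $U$. Almost surely, $\|D\|$ stays bounded and the empirical eigenvalue distribution converges to a deterministic law $\mathrm F_J$. This law is **not a point mass**. Its mean is denoted by $\tau>0$.

**(c)** $z\sim\mathcal N(0,\lambda_0I)$ with $\lambda_0>0$, and $x,A,z$ are independent.

**(d)** The utility $u:\mathbb X^n\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and not identically infinite. Both $u$ and $\lambda$ may depend on $n,\mathrm p,\lambda_0,\mathsf d$ and $D$. Ties in (2) are broken by any measurable, possibly randomized, rule.

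**Definition 1 (Scalar channel).** For $\gamma>0$, let $Y=X+Z/\sqrt\gamma$ with independent $X\sim\mathrm p$ and $Z\sim\mathcal N(0,1)$. The posterior of $X$ is
$$\pi_{\gamma,Y}(dt)\propto e^{\gamma Yt-\gamma t^2/2}\,\mathrm p(dt).$$
Its mean is $\eta_\gamma(Y)$, and its expected variance is $\mathsf{mmse}(\gamma)$.

We have $\eta_\gamma'(Y)=\gamma\operatorname{Var}(\pi_{\gamma,Y})>0$. The function $\mathsf{mmse}$ is smooth with negative derivative, and maps $(0,\infty)$ onto $(0,\operatorname{Var}\mathrm p)$ [15].

The distortion function satisfies two conditions.

**(e)** $\mathsf d$ is continuous on $\mathbb X^2$, and $\mathsf d(v;t)>\mathsf d(t;t)$ for $v\ne t$.

**(f)** For each $\gamma>0$ and almost every $Y$, the function $v\mapsto\int\mathsf d(v;t)\,\pi_{\gamma,Y}(dt)$ has a unique minimizer $g_\gamma(Y)$ in $\mathbb X$. We call $g_\gamma$ the Bayes rule.

**Definition 2 (Excess distortion).** Let $\pi_j$ be the law of $x_j$ given $(y,A)$. The excess distortion of (2) over the best estimator is
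$$\mathsf G_n=\frac1n\sum_{j=1}^n\mathsf E\Big[\int\mathsf d(\hat x_j;t)\,\pi_j(dt)-\min_{v\in\mathbb X}\int\mathsf d(v;t)\,\pi_j(dt)\Big]. \tag{3}$$

## III. Statistical Mechanical Approach

We analyze the posterior, which is a spin glass at the Nishimori temperature, and then ask which functions of its marginals can solve (2).

By rescaling, take $\lambda_0=1$. If $\mathsf G_n\to0$, its nonnegative conditional version given $D$ tends to zero almost surely along a subsequence. We may therefore condition on $D$ and treat its entries $\nu_i\in[0,K]$ as deterministic. The posterior and the minimizers depend on the data only through $J$ and $A^{\mathsf T}y$. Hence we may also take $k=n$ and $A=D^{1/2}O$ with $O=U^{\mathsf T}$. The rows of $O$ are denoted by $o_i$.

Define
$$r(v)=y-Av,\qquad \mathcal E(v)=\tfrac12\|r(v)\|^2,\qquad s(v)=A^{\mathsf T}r(v).$$
Let $\langle\cdot\rangle$ average over a posterior sample $v$, whose law is proportional to $e^{-\mathcal E(v)}\mathrm p^{\otimes n}(dv)$. The moments in $O(\cdot)$ and $o(\cdot)$ include this average. The Nishimori identity states that $(v,y,A)$ has the same law as $(x,y,A)$. Put
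$$m=\langle v\rangle,\quad \Sigma=\langle(v-m)(v-m)^{\mathsf T}\rangle,\quad s=s(m),\quad \zeta=A^{\mathsf T}z,\quad a=\mathsf EX^2-\frac{\|m\|^2}n .$$

### A. Derivatives in the Disorder

We differentiate in $(O,z)$ with $x$ fixed. Let $N_i=\partial/\partial z_i$. Let $L_{q,q'}$ be the derivative at $t=0$ along $O\mapsto Oe^{t\Omega}$, where $\Omega=qq'^{\mathsf T}-q'q^{\mathsf T}$. It is bilinear in $(q,q')$, and these vectors are held fixed during the differentiation. Then $L_{q,q'}J=J\Omega-\Omega J$, $L_{q,q'}\zeta=-\Omega\zeta$, $N_i\mathcal E=r_i$, and
$$L_{q,q'}\mathcal E(v)=(s(v)\cdot q)\,(q'\cdot(x-v))-(s(v)\cdot q')\,(q\cdot(x-v)). \tag{4}$$

If $q,q'$ do not depend on $O$, invariance of the Haar measure gives $\mathsf E\,L_{q,q'}\phi=0$. Set $L_{il}=L_{o_i,e_l}=\sum_jO_{ij}L_{e_j,e_l}$. Since $\sum_jL_{e_j,e_l}O_{ij}=-(n-1)O_{il}$, the adjoints are
$$N_i^*=z_i-N_i,\qquad L_{il}^*=(n-1)O_{il}-L_{il}. \tag{5}$$
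For fixed $n$, all functions below and their derivatives grow slowly enough in $z$ to justify integration by parts.

**Definition 3 (Local vector).** A vector $f$ is local if $f_j=\varphi(a,m_j)$ for a fixed smooth function $\varphi$.

A local vector is a function of $m$. Its Jacobian $M_f=\operatorname{diag}(\partial_2\varphi)-\frac2n(\partial_1\varphi)m^{\mathsf T}$ has bounded norm. With $\tilde f=M_f(v-m)$, any of the above derivatives $G$ satisfies
$$Gf=-\langle\tilde f\;G\mathcal E(v)\rangle,\qquad\text{in particular}\qquad N_if=\sqrt{\nu_i}\,M_f\Sigma o_i. \tag{6}$$

### B. Concentration and Decoupling of the Posterior

Overlap concentration is usually obtained by adding a side channel [16]. We need it for the unperturbed system.

**Proposition 1.** *We have $\|\Sigma\|=o(n)$.*

*Proof.* See Appendix A. ∎

It follows that, for $\|q\|=O(\sqrt n)$,
$$q\cdot(v-m)=o(n),\qquad q\cdot(x-m)=o(n). \tag{7}$$
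The first relation holds whenever $q$ is a function of $(x,O,z)$, and the second whenever $q$ is a function of $(y,A)$.

**Definition 4 (Macroscopic parameter).** A smooth scalar $\psi=O(1)$ is macroscopic if
$$\|\nabla_z\psi\|=o(\sqrt n)\qquad\text{and}\qquad\sup_{\|q\|,\|q'\|\le1}|L_{q,q'}\psi|=o(n).$$

Polynomials in macroscopic parameters are macroscopic. So is $f^{\mathsf T}J^\kappa f'/n$, for an integer $\kappa\ge0$, when each of $f,f'$ is a local vector, $\zeta$ or $s$. Indeed, (6) gives $\|Gm\|\le\|\Sigma\|^{1/2}\langle(G\mathcal E)^2\rangle^{1/2}$. This is $o(n)$ for unit directions in $z$, and $o(n^{3/2})$ for $G=L_{q,q'}$ with unit $q,q'$. The same bounds hold for local vectors, for $\zeta$, and for $s=\zeta+J(x-m)$.

**Proposition 2 (Decoupling).** *Let $j$ be an independent uniform index. Let $\psi$ be a finite list of macroscopic functions of $(y,A)$ that contains $a$. Every sequence of dimensions has a subsequence along which*
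$$(\psi,\pi_j,s_j)\Rightarrow\big(\psi_\infty,\ \pi_{\Gamma,Y},\ \Gamma\,(Y-\eta_\Gamma(Y))\big).$$
*Here $\Gamma\in(0,\infty)$ is determined by $a_\infty=\mathsf{mmse}(\Gamma)$. Given $\psi_\infty$, the variable $Y$ is the output of the scalar channel with $\gamma=\Gamma$.*

*Proof.* See Appendix B. ∎

The variable $\Gamma$ may be random, and we never need its value. From now on we work along such a subsequence and write $\eta=\eta_\Gamma(Y)$.

**Definition 5 (Decoupled vector).** A random vector $h$ with $h_j=O(1)$ is decoupled with profile $\mathsf h=\mathsf h(\Gamma,Y)$ if $(a,m_j,h_j)\Rightarrow(\mathsf{mmse}(\Gamma),\eta,\mathsf h)$.

Local vectors, $s$, the diagonal of $\Sigma$, and entrywise products of decoupled vectors are decoupled. The pair $(\mathsf{mmse}(\Gamma),\eta)$ determines $(\Gamma,Y)$, and smooth functions are dense in $L^2$. Hence every decoupled $h$ satisfies
$$\inf_{f\text{ local}}\ \limsup_n\ \tfrac1n\mathsf E\|h-f\|^2=0. \tag{8}$$
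If $h\in[-B,B]^n$, we can take $f$ in this cube. Moreover,
$$\tfrac1n\mathbf 1\cdot h\Rightarrow\mathsf E[\mathsf h\mid\Gamma]. \tag{9}$$
For local $h$, add $\mathbf 1\cdot h/n$ to the list $\psi$ and pass to the limit in the identity $\mathsf E[h_j\mid\psi]=\mathbf 1\cdot h/n$. The general case follows from (8).

## IV. Main Results

**Proposition 3 (Rigidity of MAP estimation).** *Assume (a)–(f). Suppose that some utilities and parameters give $\mathsf G_n\to0$ along a sequence of dimensions. Then, along that sequence,*
$$\tfrac1n\,\mathsf E\big\|\hat x-\mathsf E[x\mid y,A]\big\|^2\to0,$$
*and $g_\gamma=\eta_\gamma$ almost everywhere for some $\gamma>0$. Consequently, if there is no such $\gamma$, then*
$$\liminf_{n\to\infty}\ \inf_{u,\lambda}\ \mathsf G_n>0. \tag{10}$$

The intuition is as follows. A MAP estimate does not move when we add a measurement that it fits exactly. To leading order, the posterior marginals do not move when we add a measurement that $m$ fits exactly. A Bayes optimal MAP estimator has both properties, so it either equals $m$ or does not respond to the data.

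The next three propositions make this precise. For a vector $f$, put $\chi_\kappa(f)=\zeta^{\mathsf T}J^\kappa f/n$, and abbreviate $\chi_\kappa=\chi_\kappa(\hat x)$.

**Proposition 4 (Conservation law).** *Let $\hat x$ be a MAP estimator that is decoupled. For every local $w$ and $\kappa\in\{0,1\}$,*
$$\chi_{\kappa+1}\,\frac{w\cdot(\hat x-m)}n-\chi_\kappa\,\frac{w^{\mathsf T}J(\hat x-m)}n=o(1). \tag{11}$$

*Proof.* See Appendix C. ∎

**Proposition 5 (Positive response).** *Let $\hat x$ be a MAP estimator that is decoupled with a profile $\mathsf g$ such that $\operatorname{Var}(\mathsf g\mid\Gamma)>0$ almost surely. Then*
$$\lim_{c\downarrow0}\ \limsup_n\ \Pr\{\chi_2-2\tau\chi_1+\tau^2\chi_0<c\}=0.$$

*Proof.* See Appendix D. ∎

**Proposition 6 (Freeness).** *Let $w$ be local with a profile $\mathsf w$ satisfying*
$$\mathsf E[\mathsf w\,(Y-\eta)\mid\Gamma]=0. \tag{12}$$
*Then $w^{\mathsf T}Jh=\tau\,w\cdot h+o(n)$ for every decoupled $h$.*

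*Proof.* See Appendix E. ∎

Condition (12) is the divergence-free condition of orthogonal approximate message passing [17].

**Proof of Proposition 3.** It suffices to work along a further subsequence on which Proposition 2 holds and $(a,\pi_j,\hat x_j)$ converges jointly. The bracket in (3) is a bounded, continuous, nonnegative function of $(\hat x_j,\pi_j)$, so it vanishes in the limit. By (f), $\hat x$ is decoupled with profile $\mathsf g=g_\Gamma(Y)$.

As $Y\to\pm\infty$, the measure $\pi_{\gamma,Y}$ tends to the point masses at the two endpoints of the support of $\mathrm p$. By (e), $g_\gamma(Y)$ tends to these endpoints. Thus $\operatorname{Var}(\mathsf g\mid\Gamma)>0$.

Let $w$ satisfy (12). By Proposition 6, relation (11) becomes
$$(\chi_{\kappa+1}-\tau\chi_\kappa)\,\frac{w\cdot(\hat x-m)}n=o(1),\qquad\kappa=0,1.$$
Subtract $\tau$ times the first of these from the second. Proposition 5 then gives $w\cdot(\hat x-m)=o(n)$, and hence
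$$\mathsf E[\mathsf w\,(\mathsf g-\eta)]=0. \tag{13}$$

Now take a smooth $\varphi$ with compact support in $(0,\operatorname{Var}\mathrm p)\times\mathbb R$. Define the smooth, compactly supported function
$$\theta(\alpha)=\alpha^{-1}\,\mathsf E\big[\varphi(\alpha,\eta_\gamma(Y))\,(Y-\eta_\gamma(Y))\big],\qquad\gamma=\mathsf{mmse}^{-1}(\alpha).$$
Gaussian integration by parts gives $\mathsf E[\eta\,(Y-\eta)\mid\Gamma]=\mathsf{mmse}(\Gamma)$. Therefore the local vector $w_j=\varphi(a,m_j)-\theta(a)m_j$ satisfies (12). For this vector, (13) reads
$$\mathsf E\big[\varphi(a_\infty,\eta)\,\{\mathsf g-\eta-c_\Gamma(Y-\eta)\}\big]=0,\qquad c_\Gamma=\frac{\mathsf E[\eta(\mathsf g-\eta)\mid\Gamma]}{\mathsf{mmse}(\Gamma)}.$$
Since $\varphi$ is arbitrary, $\mathsf g-\eta=c_\Gamma(Y-\eta)$ almost surely. Given $\Gamma$, the left side is bounded while $Y-\eta$ is unbounded. Thus $c_\Gamma=0$ and $\mathsf g=\eta$ almost surely.

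This proves both assertions, because $\frac1n\mathsf E\|\hat x-m\|^2\to\mathsf E(\mathsf g-\eta)^2$. Finally, if (10) fails, some utilities give $\mathsf G_n\to0$ along a subsequence, so a $\gamma$ with $g_\gamma=\eta_\gamma$ exists. ∎

## V. Large Compressive Sensing Systems

Assumption (b) covers i.i.d. Gaussian matrices at every compression rate $\lim n/k\in(0,\infty)$. It also covers Haar-distributed projector matrices at every rate above one.

### A. Finite Alphabet Sources

**Example 1 (Symbol error rate).** Let $\mathbb X$ be the finite support of $\mathrm p$. Let $\mathsf d$ be any distortion satisfying (e), for instance $\mathsf d(v;t)=\mathbf 1\{v\ne t\}$. A tie between $v\ne v'$ in the scalar channel is a zero of
$$Y\mapsto\sum_t\big(\mathsf d(v;t)-\mathsf d(v';t)\big)\,\mathrm p(t)\,e^{\gamma Yt-\gamma t^2/2}.$$
By (e), this exponential sum has a nonzero coefficient, so it has finitely many zeros and (f) holds. The rule $g_\gamma$ takes finitely many values, whereas $\eta_\gamma$ is strictly increasing. Thus (10) holds: **no utility attains the optimal symbol error rate.**

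In particular, the jointly optimal detector makes, on average, at least $cn$ more symbol errors than the individually optimal one, for some $c>0$ and all large $n$. Example 6 of [1] describes the matched $\ell_0$ scheme as optimal in symbol error rate. That scheme minimizes the vector error probability, but for the ensembles above its symbol error rate is strictly suboptimal for every $\lambda$.

### B. Continuous Sources

**Example 2 (Absolute error).** Let $\mathbb X=[-B,B]$ and $\mathsf d(v;t)=|v-t|$. Let the source be sparse, so that $\mathrm p$ has an atom at zero. The Bayes rule is the posterior median. Each of the countably many gaps in the support of $\mathrm p$ causes a tie for at most one $Y$, so (f) holds.

The median equals zero on a nonempty open interval of $Y$. If zero is an endpoint of the support, this follows by letting $Y\to\pm\infty$. Otherwise, it holds near a solution of $\pi_{\gamma,Y}([-B,0))+\frac12\pi_{\gamma,Y}(\{0\})=\frac12$. Hence $g_\gamma\ne\eta_\gamma$ for every $\gamma$, and no utility attains the optimal absolute error.

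### C. The Two Exceptions

Neither exception in Proposition 3 can be removed. If $J=I$, the matched MAP estimator decides each symbol separately and has the optimal symbol error rate. If $\mathbb X$ is an interval and $\mathsf d$ is the squared error, then $g_\gamma=\eta_\gamma$, and convex utilities can attain the MMSE under the log-concavity conditions of [10], [11].

## VI. Conclusion

For every nondegenerate rotationally invariant ensemble with bounded spectrum, the posterior mean is the only Bayes rule that a MAP estimator can realize asymptotically. By Proposition 2, every other Bayes rule is asymptotically a symbolwise function of the posterior mean, given the scalar $a$. The loss therefore comes from taking the decision inside the minimization, and a more elaborate or learned utility cannot remove it.

The proof shows that the gap is positive but does not evaluate it. It also uses compactness of $\mathbb X$, so the sparse Gaussian source of [1] is not covered.

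## Appendix A: Proof of Proposition 1

*Measured directions.* Fix $A$, let $\varrho$ be the density of $y$, and put $\phi=\log\varrho$. Then
$$\nabla\phi=-\langle r(v)\rangle,\qquad\nabla^2\phi=A\Sigma A^{\mathsf T}-I,\qquad R:=\frac{\Delta\varrho}{\varrho}=\Delta\phi+\|\nabla\phi\|^2=\langle\|r(v)\|^2\rangle-n.$$
Integrating Bochner's identity $\frac12\Delta\|\nabla\phi\|^2=\|\nabla^2\phi\|_F^2+\nabla\phi\cdot\nabla\Delta\phi$ against $\varrho$ gives
$$\mathsf E\|\nabla^2\phi\|_F^2=\mathsf E\big[R^2-\tfrac12R\|\nabla\phi\|^2\big].$$
By Jensen's inequality and the Nishimori identity, $\mathsf ER^2\le2n$ and $\mathsf E\|\nabla\phi\|^4\le n(n+2)$. The right side is thus at most of order $n^{3/2}$, and $\|A\Sigma A^{\mathsf T}\|=o(n)$. Hence (7) holds for vectors $q=A^{\mathsf T}q'$ with $\|q'\|=O(\sqrt n)$.

Put $\bar r=r(m)$, so that $z-\bar r=-A(x-m)$. We obtain
$$s\cdot\zeta=\bar r^{\mathsf T}D\bar r+o(n),\qquad \bar r^{\mathsf T}Dy=z^{\mathsf T}Dy+o(n)=\tau n+o(n).$$
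With probability tending to one, $y^{\mathsf T}Dy\le Cn$. The Cauchy–Schwarz inequality then gives a constant $c>0$ with
$$\Pr\{s\cdot\zeta\ge cn\}\to1. \tag{14}$$

*All directions.* Consider the operator
$$V=\frac1n\sum_{i,l}\sqrt{\nu_i}\,x_l\big[(n-1)O_{il}N_i-z_iL_{il}\big].$$
By (5), $V$ maps every function to one with mean zero. By (4),
$$V\mathcal E(v)=\tfrac{n-1}n\,r(v)\cdot Ax-\tfrac1n\big[(s(v)\cdot\zeta)(x\cdot(x-v))-(s(v)\cdot x)(\zeta\cdot(x-v))\big].$$
Every factor other than $x\cdot(x-v)$ depends on $v$ only through $Av$. By the first part,
$$V\mathcal E(v)=\tfrac1n(s\cdot\zeta)\,\big(x\cdot(v-m)\big)+o(n)+\text{a term free of }v.$$
Now $0=\mathsf E\,V\langle x\cdot v\rangle=-\mathsf E\langle (x\cdot(v-m))\,V\mathcal E(v)\rangle$, so
$$\mathsf E\big[\tfrac1n(s\cdot\zeta)\,x^{\mathsf T}\Sigma x\big]=o(n^2).$$
By (14), $\mathsf E\,x^{\mathsf T}\Sigma x=o(n^2)$. Finally, $\mathsf E[x^{\mathsf T}\Sigma x\mid y,A]=\|\Sigma\|_F^2+m^{\mathsf T}\Sigma m\ge\|\Sigma\|^2$, and $\|\Sigma\|\le B^2n$. ∎

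## Appendix B: Proof of Proposition 2

Add $b=m\cdot s/n$ and $b'=\|m-(\mathsf EX)\mathbf 1\|^2/n$ to the list $\psi$. For $t\in[-B,B]$, let $v^t$ be $v$ with its $j$th entry replaced by $t$. Put
$$\Lambda_t(v)=e^{\mathcal E(v)-\mathcal E(v^t)}=\exp\big\{(t-v_j)s_j(v)-\tfrac12(t-v_j)^2J_{jj}\big\},\qquad \ell(t)=\log\langle\Lambda_t(v)\rangle.$$
Then $\pi_j(dt)=e^{\ell(t)}\mathrm p(dt)$ and $s_j=\int\ell'\,d\pi_j$.

The variable $s_j(v)$ has the sub-Gaussian law of $\zeta_j$. By Jensen's inequality, the suprema of $e^{\pm\ell}$, $|\ell'|$ and $|\ell''|$ are therefore $O(1)$. Thus $(\psi,\ell)$ is tight, with $\ell\in C^1[-B,B]$, and the expectations below pass to the limit along a convergent subsequence.

*A Stein identity.* Let $N=\sum_iA_{ij}N_i$ and $L=\frac1nL_{e_j,x}$. By (7),
$$x\cdot(x-v^t)=na+o(n),\qquad x\cdot s(v^t)=nb+o(n).$$
Since $N\mathcal E(v)=s_j(v)$, formula (4) gives $((aN-L)\mathcal E)(v^t)=b(x_j-t)+o(1)$. Averaging with the weight $e^{-\ell(t)}\Lambda_t(v)$ yields
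$$(aN-L)\big(\ell(t)-\ell(0)\big)=bt+o(1).$$
Also, $N\psi$ and $L\psi$ tend to zero in $L^2$, by Definition 4 and averaging over $j$.

Let $H$ be a smooth, compactly supported function of $\psi$ and of finitely many differences $\ell(t_i)-\ell(0)$. Put $\mathcal TH=\sum_it_i\partial_iH$, where $\partial_i$ acts on the $i$th difference. Then $(aN-L)H-b\,\mathcal TH\to0$ in $L^2$.

Write $\Lambda_t=\Lambda_t(x)$. We have $L\zeta_j=-(x\cdot\zeta-x_j\zeta_j)/n=o(1)$ and $LJ_{jj}=o(1)$. Hence $\mathsf E[\Lambda_tLH]=-\mathsf E[H\,L\Lambda_t]\to0$. Gaussian integration by parts gives $\mathsf E[\Lambda_tN(aH)]=\mathsf E[aH\,\partial_t\Lambda_t]$. Since $\mathsf E[\Lambda_t\mid y,A,j]=e^{\ell(t)}$, the limiting variables, denoted by the same letters, satisfy
$$\mathsf E\big[e^{\ell(t)}\{a\ell'(t)H-b\,\mathcal TH\}\big]=0. \tag{15}$$

*Solving the identity.* Before the limit, $\mathsf E[\operatorname{Var}\pi_j\mid y,A]=\frac1n\operatorname{tr}\Sigma=a+o(1)$. In the limit, therefore, $a=\mathsf E[\operatorname{Var}(e^\ell\mathrm p)\mid\psi]>0$. Put $\Gamma=b/a$.

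Include $t$ among the $t_i$, and replace $H$ in (15) by $He^{\ell(0)-\ell(t)}$. Subtracting the case $t=0$ of (15) gives
$$\mathsf E\big[e^{\ell(0)}\{a\ell'(t)-a\ell'(0)+bt\}H\big]=0.$$
The expression in braces is measurable with respect to the possible arguments of $H$, so it vanishes. Hence
$$\ell(t)-\ell(0)=St-\Gamma t^2/2,\qquad S=\ell'(0),$$
and $\mathcal T$ acts as $\partial/\partial S$.

At $t=0$, (15) is now Stein's equation under the probability measure weighted by $e^{\ell(0)}$. It shows that $\Gamma\ge0$ and that $S\sim\mathcal N(0,\Gamma)$ given $\psi$ under this measure. Normalization of the posterior gives $e^{-\ell(0)}=\int e^{St-\Gamma t^2/2}\mathrm p(dt)$. Removing the weight, we find that $S$ has the law of $\Gamma X+\sqrt\Gamma Z$ given $\psi$.

*Positivity of $\Gamma$.* By (7) and concentration of the Haar measure,
$$b=\tfrac1nx^{\mathsf T}J(x-m)+o(1)\ge\tau\operatorname{Var}\mathrm p-KB\sqrt{b'}+o(1).$$
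On the event $\Gamma=0$, the limiting marginal is $\mathrm p$, so $b'=\mathsf E[(m_j-\mathsf EX)^2\mid\psi]$ vanishes in the limit. Then $b>0$, which contradicts $\Gamma=0$. Thus $\Gamma>0$ almost surely.

Setting $Y=S/\Gamma$ gives the stated limits of $\pi_j$ and $s_j$, and $a=\mathsf{mmse}(\Gamma)$. ∎

## Appendix C: Proof of Proposition 4

Fix a macroscopic $\psi$. Put $\beta_i=\nu_i^{\kappa+1/2}$ and $T_{il}=\psi\beta_iw_l$. For any random $f\in[-B,B]^n$, define
$$\mathcal K(f)=\frac1{n^2}\,\mathsf E\sum_{i,l}\Big[(N_i^*T_{il})\,(L_{il}\mathcal E)(f)-(L_{il}^*T_{il})\,(N_i\mathcal E)(f)\Big].$$
The derivatives of $\mathcal E$ are taken at fixed $v$ and then evaluated at $v=f$. No smoothness of $f$ is needed.

*Step 1: $\mathcal K(\hat x)=0$.* The function $\Phi=\min_v[\mathcal E(v)+\lambda u(v)]$ is locally Lipschitz in $(O,z)$, with a gradient of polynomial growth. Wherever it is differentiable, $G\Phi=(G\mathcal E)(\hat x)$ for every minimizer $\hat x$. The operators $N_i^*$ and $L_{il}^*$ act on different variables and hence commute. Therefore
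$$\mathsf E[(N_i^*T_{il})\,L_{il}\Phi]=\mathsf E[\Phi\,L_{il}^*N_i^*T_{il}]=\mathsf E[(L_{il}^*T_{il})\,N_i\Phi].$$

*Step 2: $\mathcal K$ is continuous, uniformly in $n$.* The matrix with entries
$$N_i^*T_{il}=\beta_i\,[\psi z_iw_l-(N_i\psi)w_l-\psi N_iw_l]$$
has operator norm $O(n)$, by (6). The vector with entries
$$\sum_lL_{il}^*T_{il}=\beta_i\Big[(n-1)\psi\,o_i\cdot w-L_{o_i,w}\psi-\psi\sum_lL_{il}w_l\Big]$$
has norm $O(n^{3/2})$. For its last term, note that uniformly over unit vectors $q$,
$$\sum_lL_{q,e_l}w_l=-\big\langle(s(v)\cdot q)(\tilde w\cdot(x-v))-(s(v)\cdot\tilde w)(q\cdot(x-v))\big\rangle=O(n^{3/2}).$$
By (4), the first sum in $\mathcal K$ is bilinear in $s(f)$ and $x-f$. The second is linear in $r(f)$. Hence
$$|\mathcal K(f)-\mathcal K(f')|\le C\big(\tfrac1n\mathsf E\|f-f'\|^2\big)^{1/2}, \tag{16}$$
where $C$ depends on $\psi$ and $w$ but not on $n,f,f'$.

*Step 3: evaluation at a local $f$.* Integrate by parts. The terms in which $f$ is not differentiated cancel, because $N_i$ and $L_{il}$ commute. What remains is $\mathcal K(f)=n^{-2}\,\mathsf E[\psi(P_1+P_2)]$, where
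$$P_1=\sum_i\beta_i\,\nabla_v(L_{o_i,w}\mathcal E)(f)\cdot N_if,\qquad P_2=\sum_i\beta_i\sqrt{\nu_i}\;o_i\cdot L_{o_i,w}f.$$
Put $t_\kappa=\frac1n\operatorname{tr}(J^\kappa M_f\Sigma)$. By (4),
$$\nabla_v(L_{o_i,w}\mathcal E)(f)=\big[w\cdot s(f)-\nu_i\,w\cdot(x-f)\big]o_i-(s(f)\cdot o_i)\,w+(o_i\cdot(x-f))\,Jw.$$
Insert $N_if$ from (6). The last two terms produce bilinear forms in $\Sigma$ with vectors of norm $O(\sqrt n)$, and these are $o(n^2)$ by Proposition 1. Thus
$$P_1=n\big[t_{\kappa+1}\,w\cdot s(f)-t_{\kappa+2}\,w\cdot(x-f)\big]+o(n^2).$$
Next, by (4), (6) and the first relation in (7),
$$\begin{aligned}P_2&=-\big\langle(\tilde f^{\mathsf T}J^{\kappa+1}s(v))\,(w\cdot(x-v))-(w\cdot s(v))\,\tilde f^{\mathsf T}J^{\kappa+1}(x-v)\big\rangle\\&=n\big[t_{\kappa+2}\,w\cdot(x-m)-t_{\kappa+1}\,w\cdot s\big]+o(n^2).\end{aligned}$$
Since $s(f)-s=-J(f-m)$,
$$P_1+P_2=n\big[t_{\kappa+2}\,w\cdot(f-m)-t_{\kappa+1}\,w^{\mathsf T}J(f-m)\big]+o(n^2).$$

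For any macroscopic $\psi'$ and any integer $\kappa'\ge0$, Gaussian integration by parts gives $\mathsf E[\psi'\chi_{\kappa'}(f)]=\mathsf E[\psi't_{\kappa'+1}]+o(1)$. Let $Q(f)$ be the left side of (11) with $f$ in place of $\hat x$. We have shown that
$$\mathcal K(f)=\mathsf E[\psi\,Q(f)]+o(1).$$

*Step 4: conclusion.* Approximate $\hat x$ by local vectors as in (8). The map $Q$ is continuous into $L^2$ for the distance in (16), uniformly in $n$. Steps 1–3 therefore give $\mathsf E[\psi\,Q(\hat x)]\to0$ for every macroscopic $\psi$. Take $\psi=Q(f')$ with $f'$ local, and then let $f'$ approach $\hat x$. This gives $\mathsf E\,Q(\hat x)^2\to0$. ∎

## Appendix D: Proof of Proposition 5

Let $\mathcal O(v)$ be the set of rearrangements of the entries of $v$, and put $\mathcal D(v)=\mathcal E(v)-\min_{\mathcal O(v)}\mathcal E\ge0$.

*Step 1: $\mathcal D(\hat x)=o(n)$, even if $u$ is not symmetric.* Let $f\in[-B,B]^n$ be local. Choose $f^\circ$ uniformly among the minimizers of $\mathcal E$ on $\mathcal O(f)$. Both $f$ and $f^\circ$ are exchangeable, and they have the same entries, so they have the same law.

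On an enlarged probability space there is thus a vector $\hat x^\circ$ such that $(f^\circ,\hat x^\circ)$ has the law of $(f,\hat x)$. The variable $\lambda u(\hat x)=\Phi-\mathcal E(\hat x)$ is integrable and has the same law as $\lambda u(\hat x^\circ)$. Optimality in (2) therefore gives $\mathsf E\,\mathcal E(\hat x)\le\mathsf E\,\mathcal E(\hat x^\circ)$. Since $\mathcal E$ is $O(\sqrt n)$-Lipschitz on the cube,
$$\mathsf E\,\mathcal D(\hat x)\le Cn\big(\tfrac1n\mathsf E\|\hat x-f\|^2\big)^{1/2}.$$
The claim follows from (8).

*Step 2: response in a spectral interval.* Let $I$ be an interval whose endpoints are not atoms of $\mathrm F_J$. Put
$$\zeta_I=\mathbf 1_I(J)\,\zeta,\qquad J_I=J\,\mathbf 1_I(J),\qquad\tau_I=\int_I t\,d\mathrm F_J(t),$$
and suppose that $\tau_I>0$. Up to a term free of $v$,
$$\mathcal E(v)=\mathcal E_0(v)-\zeta_I\cdot v,\qquad \mathcal E_0(v)=\tfrac12\|A(x-v)\|^2-(\zeta-\zeta_I)\cdot v.$$

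Condition on $x$, $O$ and the $z_i$ with $\nu_i\notin I$. Then $\mathcal E_0$ is fixed and $\zeta_I\sim\mathcal N(0,J_I)$. With probability tending to one, $\|\zeta-\zeta_I\|\le2\sqrt{Kn}$, and every entry of $J_I$ is within $\tau_I/4$ of the corresponding entry of $\tau_I$ times the identity. The latter follows from concentration on the sphere and a union bound. We work on this event.

Fix $\varepsilon>0$ and an orbit $\mathcal O\subset[-B,B]^n$ with empirical variance at least $\varepsilon$. Let $v^0$ minimize $\mathcal E_0$ on $\mathcal O$. Pair its $i$th smallest entry with its $i$th largest. The squared differences within pairs sum to at least $\varepsilon n$, so at least $\varepsilon n/(8B^2)$ pairs have squared difference at least $\varepsilon$.

Let $q_l$ be the change in $v^0$ caused by swapping the $l$th such pair. These vectors are orthogonal, with
$$\|q_l\|^2\le8B^2,\qquad\operatorname{Var}(\zeta_I\cdot q_l)\ge\varepsilon\tau_I .$$
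Since $\|\nabla\mathcal E_0(v^0)\|\le C\sqrt n$, at least half of them satisfy $\nabla\mathcal E_0(v^0)\cdot q_l+4KB^2\le C_1$, for a constant $C_1=C_1(\varepsilon,B,K)$. Keep only these. Any set of kept swaps raises $\mathcal E_0$ by at most $C_1$ per swap. Performing those with $\zeta_I\cdot q_l>C_1$ shows that
$$\min_{v\in\mathcal O}\,[\mathcal E_0(v)-\zeta_I\cdot v]\le\mathcal E_0(v^0)-W,\qquad W=\zeta_I\cdot v^0+\sum_l(\zeta_I\cdot q_l-C_1)_+ .$$
Because $\mathcal E_0\ge\mathcal E_0(v^0)$ on $\mathcal O$, it follows that
$$\zeta_I\cdot v\ge W-\mathcal D(v)\qquad\text{for all }v\in\mathcal O. \tag{17}$$

The conditional mean of $W$ is at least $3cn$, where $c>0$ depends only on $\varepsilon,B,K,\tau_I$. Moreover, $W$ is $B\sqrt{Kn}$-Lipschitz in $z$. By Gaussian concentration, $W\ge2cn$ outside an event of exponentially small probability.

There are only polynomially many orbits with entries in a fixed finite grid, so the bound holds for all of them at once. Round $\hat x$ to a grid whose mesh is small compared with $c$ and $\varepsilon$. By (17) and Step 1,
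$$\Pr\{\text{the empirical variance of }\hat x\text{ is at least }2\varepsilon,\ \text{ and }\ \zeta_I\cdot\hat x<cn\}\to0.$$
By (9), this empirical variance converges in law to $\operatorname{Var}(\mathsf g\mid\Gamma)>0$. Hence $\zeta_I\cdot\hat x/n$ is positive and bounded away from zero in probability. If instead $\tau_I=0$, then $\|\zeta_I\|=o(\sqrt n)$ and $\zeta_I\cdot\hat x=o(n)$.

*Step 3: conclusion.* Since $\mathrm F_J$ is not a point mass, there is $\varepsilon_0>0$ such that $I_0=(\tau+\varepsilon_0,\infty)$ has positive mass and its endpoint is not an atom. On $[0,K]$, the function $(t-\tau)^2-\varepsilon_0^2\mathbf 1_{I_0}(t)$ is a uniform limit of nonnegative combinations of indicators of intervals as in Step 2. Therefore
$$\chi_2-2\tau\chi_1+\tau^2\chi_0=\tfrac1n\zeta^{\mathsf T}(J-\tau)^2\hat x\ \ge\ \tfrac{\varepsilon_0^2}n\,\zeta_{I_0}\cdot\hat x-o(1).$$
Step 2, applied to $I_0$, completes the proof. ∎

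## Appendix E: Proof of Proposition 6

Write $w_j=\varphi(a,m_j)$. By Proposition 2, (9) and (12), we have $w\cdot s=o(n)$. By Proposition 1, (9) and Gaussian integration by parts in the scalar channel,
$$\tfrac1n\operatorname{tr}(M_w\Sigma)=\tfrac1n\sum_j\partial_2\varphi(a,m_j)\,\Sigma_{jj}+o(1)\ \Rightarrow\ \Gamma^{-1}\mathsf E[\partial_Y\mathsf w\mid\Gamma]=\mathsf E[\mathsf w\,(Y-\eta)\mid\Gamma]=0.$$
Hence $\operatorname{tr}(M_w\Sigma)=o(n)$.

By (8), it suffices to treat a local vector $h=f$. For a macroscopic $\psi$, invariance of the Haar measure gives
$$\mathsf E\sum_{j,l}L_{e_j,e_l}\big[\psi\,w_j\,(Jf)_l\big]=0.$$
The product rule yields four terms, of which the last three carry the factor $\psi$.

1. Differentiating $\psi$ gives $L_{w,Jf}\,\psi=o(n^2)$.

2. Differentiating $w$ gives
$$-\big\langle(\tilde w\cdot s(v))\,(Jf\cdot(x-v))\big\rangle+\big\langle(s(v)\cdot Jf)\,(\tilde w\cdot(x-v))\big\rangle.$$
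By (7), the first part is $o(n^2)$. The second is $-(s\cdot Jf)\operatorname{tr}(M_w\Sigma)+o(n^2)=o(n^2)$.

3. Differentiating $f$ gives
$$-\big\langle(s(v)\cdot w)\,(J\tilde f\cdot(x-v))-(s(v)\cdot J\tilde f)\,(w\cdot(x-v))\big\rangle.$$
This is $o(n^2)$, because both $s(v)\cdot w$ and $w\cdot(x-v)$ are $o(n)$.

4. Differentiating $J$ gives exactly $n\,w^{\mathsf T}Jf-(\operatorname{tr}J)\,w\cdot f$.

Dividing by $n^2$, we obtain $\mathsf E[\psi\,w^{\mathsf T}(J-\tau)f/n]\to0$. The choice $\psi=w^{\mathsf T}(J-\tau)f/n$ completes the proof. ∎

## References

[1] A. Bereyhi, R. R. Müller and H. Schulz-Baldes, "Statistical mechanics of MAP estimation: General replica ansatz," arXiv:1612.01980.

[2] S. Verdú, *Multiuser Detection*, Cambridge University Press, 1998.

[3] T. Tanaka, "A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

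[4] D. Guo and S. Verdú, "Randomly spread CDMA: Asymptotics via statistical physics," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[5] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[6] J. Barbier, N. Macris, M. Dia and F. Krzakala, "Mutual information and optimality of approximate message-passing in random linear estimation," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[7] Y. Li, Z. Fan, S. Sen and Y. Wu, "Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature," arXiv:2212.10624.

[8] J. Tan, D. Carmon and D. Baron, "Signal estimation with additive error metrics in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[9] R. Gribonval, "Should penalized least squares regression be interpreted as maximum a posteriori estimation?" *IEEE Trans. Signal Process.*, vol. 59, 2011.

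[10] M. Advani and S. Ganguli, "An equivalence between high dimensional Bayes optimal inference and M-estimation," arXiv:1609.07060.

[11] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," arXiv:1903.10603.

[12] B. Tan, A. Yang and C. Rush, "Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs," arXiv:2608.07432.

[13] K. Liu, "Can one regularizer reproduce posterior means at two noise levels?" arXiv:2609.13926.

[14] J.-C. Rochet, "A necessary and sufficient condition for rationalizability in a quasi-linear context," *J. Math. Econ.*, vol. 16, 1987.

[15] D. Guo, Y. Wu, S. Shamai and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[16] J. Barbier, "Overlap matrix concentration in optimal Bayesian inference," *Information and Inference*, vol. 10, 2021.

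[17] J. Ma and L. Ping, "Orthogonal AMP," *IEEE Access*, vol. 5, 2017.
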